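\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\C}[1]{\mathbb{C}^{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\env}{\mathrm{env}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Quantum capacity is always positive\\ above a sharp output dimension threshold}
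\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Datta showed that a random quantum channel whose output is larger than its environment almost surely has positive coherent information. We determine how much larger the output must be for there to be no exceptions. A finite-dimensional channel with minimal environment dimension $n\geq 2$ has positive quantum capacity as soon as its minimal output dimension exceeds $\lfloor n^2/4\rfloor+1$, and this threshold is optimal for every $n$. For the coherent information of a single copy, the corresponding threshold is of order $n^3$. Among channels with input and output dimension $d$, the largest Choi rank compatible with zero complementary quantum capacity is exactly $\lfloor d^2/4\rfloor+1$. The largest Choi rank compatible with zero complementary coherent information, on one copy or on any fixed number of copies, is $d^2-\Theta(d^{3/2})$. The channels with zero single-copy complementary coherent information form a set of Hausdorff dimension $d^4-\Theta(d^{7/2})$.
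\end{abstract}

\tableofcontents

\section{Introduction}

A noisy quantum channel divides its input between a receiver and an environment. The environment's share is described by the complementary channel $\Phi_c$, and the balance between the two shares decides whether the channel $\Phi$ can carry quantum information. This is made precise by the formula of Lloyd, Shor and Devetak \cite{Lloyd,Shor,Devetak} for the quantum capacity:
\begin{equation}
\Q(\Phi)=\sup_{k\geq 1}\frac{\Q^{(1)}(\Phi^{\otimes k})}{k},\qquad
\Q^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad
I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)].
\end{equation}
Here $S$ is the von Neumann entropy and $\Q^{(1)}$ is the \emph{coherent information}. The set of channels with $\Q(\Phi)=0$ is poorly understood. No fixed value of $k$ decides membership in it \cite{Unbounded}, and it is now known to contain channels that are neither PPT nor anti-degradable \cite{ZhuWang}.

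It is therefore useful to know what follows from the dimensions of a channel alone. Building on the perturbative criterion of \cite{Siddhu,Detecting}, Singh and Datta \cite{Generic} proved that a random channel has $\Q^{(1)}(\Phi)>0$ almost surely when its output is larger than its environment. They also showed that the channels on $\C{d}$ with $\Q^{(1)}(\Phi_c)=0$ lie on the boundary of the set of all channels. The second statement rests on a bound from \cite{Siddhu,Detecting}: a channel with input dimension $d\geq2$, output dimension $n\geq2$ and $\Q^{(1)}(\Phi_c)=0$ has Choi rank at most $dn-d$.

The words `almost surely' cannot be dropped. Cubitt, Ruskai and Smith \cite{CRS} found degradable channels with even output dimension $n$ and Choi rank $n^2/4+1$. The complements of these channels have zero capacity, although their output is much larger than their environment. For $n=d$, this leaves the range of Choi ranks between about $d^2/4$ and $d^2-d$ undecided. To our knowledge, the largest possible Choi rank was not known even for degradable channels, apart from low-dimensional cases such as $n\leq 3$ \cite{CRS}.

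\subsection{Summary of main results}

We show that the quantum capacity and the coherent information have thresholds at opposite ends of this range. For channels $\Phi$ with input and output dimension $d$, the results are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Condition & Largest possible Choi rank of $\Phi$\\ \hline
$\Q(\Phi_c)=0$ & exactly $\lfloor d^2/4\rfloor+1$\\
$\Q^{(1)}(\Phi_c)=0$ & between $d^2-4d^{3/2}-2d$ and $d^2-2d^{3/2}+3d$\\
$\Q^{(1)}(\Phi_c^{\otimes k})=0$ & between $d^2-28k\,d^{3/2}$ and $d^2-2d^{3/2}+3d$
\end{tabular}
\end{center}

The first row is a case of Theorem~\ref{thm:capacity}. That theorem shows that the examples of \cite{CRS} are optimal among all channels whose complement has zero capacity. It gives a version of the theorem of Singh and Datta without exceptions: every channel whose minimal dimensions satisfy $d^*_{\out}>\lfloor (d^*_{\env})^2/4\rfloor+1$ has positive quantum capacity.

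The other two rows come from Theorems~\ref{thm:upper} and~\ref{thm:examples}. They show that the bound $d^2-d$ used in \cite{Generic} can be improved to $d^2-\Theta(d^{3/2})$ and no further. The exceptional set, which \cite{Generic} places inside the boundary, turns out to have dimension $d^4-\Theta(d^{7/2})$ (Theorem~\ref{thm:dimension}). In both single-copy statements we determine the constant in the correction term up to a factor of two.

\subsection{Outline}

Section~\ref{sec:prereq} fixes the notation. Section~\ref{sec:main} explains the ideas and states the results, and Section~\ref{sec:end} lists some open questions. The upper bounds are proved in Appendices~\ref{app:kraus} and~\ref{app:upper}, the examples are constructed in Appendix~\ref{app:examples}, and the dimension of the exceptional set is estimated in Appendix~\ref{app:dimension}.

\section{Prerequisites}\label{sec:prereq}

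We write $\M{d}$ for the $d\times d$ complex matrices and $\Omega_{d,n}$ for the set of quantum channels $\Phi:\M{d}\to\M{n}$. Throughout, $d,n\geq2$. For a unit vector $\psi$ we put $\hat\psi:=\ket\psi\bra\psi$. For subspaces $G\subseteq G'$, the orthogonal complement of $G$ in $G'$ is denoted by $G'\ominus G$.

The minimal environment and output dimensions of $\Phi$ are
\[
d^*_{\env}(\Phi)=\rank J(\Phi),\qquad d^*_{\out}(\Phi)=\rank\Phi(\iden_d),
\]
where $J(\Phi)$ is the Choi matrix. They are exchanged when $\Phi$ is replaced by $\Phi_c$ \cite[Lemma 2.1]{Generic}. We abbreviate $\Q_c(\Phi):=\Q(\Phi_c)$ and $\Q^{(1)}_c(\Phi):=\Q^{(1)}(\Phi_c)$. A channel is \emph{more capable} if $\Q_c(\Phi)=0$ \cite{Watanabe}. It is \emph{degradable} if $\Phi_c=\mathcal D\circ\Phi$ for some channel $\mathcal D$, and $\Phi_c$ is then called \emph{anti-degradable}. Degradable channels are more capable.

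Let $F_1,\ldots,F_m$ be linearly independent Kraus operators of $\Phi$, so that $m=d^*_{\env}(\Phi)$. Their span $\K$ is the \emph{Kraus space} of $\Phi$. For a subspace $W\subseteq\C{d}$, we write $\K W$ for the span of the vectors $Fw$ with $F\in\K$ and $w\in W$. If $V=\sum_bF_b\otimes\ket b$ is the Stinespring isometry, each $F\in\K$ equals $(\iden\otimes\bra\xi)V$ for a unique $\xi\in\C{m}$, and
\begin{equation}\label{eq:dictionary}
\range\Phi(\hat\psi)=\K\psi,\qquad \bra\xi\Phi_c(\hat\psi)\ket\xi=\|F\psi\|^2 .
\end{equation}
We will use the following criterion in the form given in \cite[Theorem 3.1]{Generic}.

\begin{theorem}[\cite{Siddhu,Detecting}]\label{thm:criterion}
Let $K_\psi$ and $K^c_\psi$ be the orthogonal projections onto $\ker\Phi(\hat\psi)$ and $\ker\Phi_c(\hat\psi)$. If some state $\sigma$ satisfies $\Tr(K_\psi\Phi(\sigma))<\Tr(K^c_\psi\Phi_c(\sigma))$, then $\Q^{(1)}_c(\Phi)>0$.
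\end{theorem}

Taking $\sigma=\hat x$ and using Eq.~\eqref{eq:dictionary} gives the following consequence.

\begin{corollary}\label{cor:single}
Suppose that $\Q^{(1)}_c(\Phi)=0$ and $\K x\subseteq\K\psi$. Then every $F\in\K$ with $F\psi=0$ also has $Fx=0$.
\end{corollary}

\section{Main results}\label{sec:main}

Let us start with the quantum capacity. Suppose that the inputs from a subspace $W$ already fill the output space of $\Phi$, in the sense that $\K W=\K\C{d}$. If $\Phi$ is degradable, they must then fill the environment as well \cite[Lemma 2]{CRS}. Corollary~\ref{cor:single} gives this for more capable channels only when $\dim W=1$, because Theorem~\ref{thm:criterion} perturbs a pure state.

We remove this restriction, for channels of Choi rank larger than $n$, by purifying $W$ with further uses of $\Phi$ itself. The purification is stored in a single excitation spread over many uses. A dimension count in the Kraus space then yields the exact answer.

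\begin{theorem}\label{thm:capacity}
Let $s=\min\{d,\lfloor n/2\rfloor\}$. Every $\Phi\in\Omega_{d,n}$ with $\Q_c(\Phi)=0$ satisfies
\[
d^*_{\env}(\Phi)\leq s(n-s)+1\leq\lfloor n^2/4\rfloor+1 .
\]
Whenever $d\leq n$, some degradable channel in $\Omega_{d,n}$ has $d^*_{\env}(\Phi)=s(n-s)+1$.
\end{theorem}

Exchanging a channel with its complement, and taking $d=n$ for the example, we obtain the following.

\begin{corollary}
Every channel with $d^*_{\env}(\Phi)=n$ and $d^*_{\out}(\Phi)>\lfloor n^2/4\rfloor+1$ has $\Q(\Phi)>0$. For every $n\geq2$, there is an anti-degradable channel with $d^*_{\env}(\Phi)=n$ and $d^*_{\out}(\Phi)=\lfloor n^2/4\rfloor+1$.
\end{corollary}

We next ask what a single copy can detect. If the Choi rank is close to $dn$, Corollary~\ref{cor:single} forces the subspace $\K\psi$ to move when $\psi$ is moved, in almost all of the $d-1$ available directions. A kernel of dimension $\kappa$ that moves into $j$ further dimensions has only $\kappa j$ directions in which to move. Hence $\kappa+j$ must be at least about $2\sqrt d$. Each of these $\kappa+j$ dimensions imposes about $d$ linear conditions on the Kraus operators, which leads to our second result.

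\begin{theorem}\label{thm:upper}
Let $\Phi\in\Omega_{d,n}$ satisfy $\Q^{(1)}_c(\Phi)=0$. Then,
\begin{itemize}
\item $d^*_{\env}(\Phi)\leq (n+3)^3/27$, whatever the value of $d$.
\item $d^*_{\env}(\Phi)\leq dn-2d^{3/2}+3d$ if $n+3\geq3\sqrt d$. This condition always holds when $n=d$.
\end{itemize}
\end{theorem}

These bounds are far weaker than Theorem~\ref{thm:capacity}, but their orders are correct. The examples of \cite{CRS} are direct sums $(1-\delta)\,\mathrm{id}\oplus\delta\Lambda$. The identity block compensates for an arbitrary channel $\Lambda$ because $I_c(\rho;\mathrm{id})=S(\rho)$, and it occupies $d$ output dimensions. We replace it by a channel $\Psi$ with only $O(\sqrt d)$ output dimensions that still satisfies $I_c(\rho;\Psi)\geq c\,S(\rho)$ for some $c>0$ and all $\rho$. With $O(k\sqrt d)$ output dimensions, the same inequality can be arranged for $\Psi^{\otimes k}$.

\begin{theorem}\label{thm:examples}
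Let $d\geq2$, and assume one of the following:
\begin{itemize}
\item $k=1$ and $\ell=\lceil2\sqrt d\,\rceil$.
\item $k\geq1$ and $\ell=13k(\lceil\sqrt d\,\rceil-1)+1$.
\end{itemize}
Then there are $\Psi\in\Omega_{d,2\ell}$ and $\delta\in(0,1)$ such that, for every $n>2\ell$ and every channel $\Lambda:\M{d}\to\M{n-2\ell}$, the channel $\Phi\in\Omega_{d,n}$ given by
\begin{equation}\label{eq:sum}
\Phi(X)=(1-\delta)\Psi(X)\oplus\delta\Lambda(X)
\end{equation}
satisfies $\Q^{(1)}(\Phi_c^{\otimes k})=0$. If $\Lambda$ has full Choi rank, then $d^*_{\env}(\Phi)>d(n-2\ell)$.
\end{theorem}

In the two cases we have $2\ell\leq4\sqrt d+2$ and $2\ell\leq28k\sqrt d$, respectively. Since $\Q^{(1)}(\Phi_c^{\otimes k})\geq k\Q^{(1)}(\Phi_c)$, this establishes the table in the Introduction.

Two choices of parameters are worth recording. The choice $k=1$ and $d=\lfloor n/6\rfloor^2$ shows that the cubic bound in Theorem~\ref{thm:upper} has the right order. The choice $n=d\geq(56k)^2$ gives a Choi rank above $d^2/2$, to which Theorem~\ref{thm:capacity} applies. Passing to complements, we arrive at the next corollary.

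\begin{corollary}\label{cor:cubic}
Every channel with $d^*_{\env}(\Phi)\leq n$ and $d^*_{\out}(\Phi)>(n+3)^3/27$ has $\Q^{(1)}(\Phi)>0$. On the other hand,
\begin{itemize}
\item for $n\geq12$, some channel with $d^*_{\env}(\Phi)\leq n$ and $d^*_{\out}(\Phi)>2\lfloor n/6\rfloor^3$ has $\Q^{(1)}(\Phi)=0$.
\item for $1\leq k\leq\sqrt n/56$, some channel with input dimension $n$, $d^*_{\env}(\Phi)\leq n$ and $d^*_{\out}(\Phi)>n^2/2$ has $\Q^{(1)}(\Phi^{\otimes k})=0$, although its dimensions alone imply $\Q(\Phi)>0$.
\end{itemize}
\end{corollary}

Finally, let us return to the geometry of $\Omega_{d,d}$, which is a convex body of dimension $d^4-d^2$. Theorems~3.4 and~3.5 of \cite{Generic} say that
\[
\mathcal Z_d:=\{\Phi\in\Omega_{d,d}:\Q^{(1)}_c(\Phi)=0\}
\]
has zero volume and lies in the boundary. The proof of Theorem~\ref{thm:upper} confines most Kraus operators of such a channel to a small subspace, while Eq.~\eqref{eq:sum} leaves $\Lambda$ completely free. Together they show how thin $\mathcal Z_d$ is.

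\begin{theorem}\label{thm:dimension}
As $d\to\infty$, the Hausdorff dimension of $\mathcal Z_d$ satisfies
\[
d^4-8d^{7/2}-O(d^3)\leq\dim\mathcal Z_d\leq d^4-4d^{7/2}+O(d^3).
\]
\end{theorem}

\section{Conclusion}\label{sec:end}

For a random channel, one extra output dimension makes the coherent information positive \cite{Generic}. To cover every channel with an $n$-dimensional environment, the minimal output dimension must exceed exactly $\lfloor n^2/4\rfloor+1$ for the quantum capacity, and a quantity of order $n^3$ for the coherent information. Some questions remain open:
\begin{itemize}
\item What is the constant in front of $d^{3/2}$ for a single copy? Our bounds place it between $2$ and $4$.
\item Is there a number of copies, depending only on $d$ and $n$, that detects the complementary capacity of every channel above the threshold of Theorem~\ref{thm:capacity}? For $d=n$, Corollary~\ref{cor:cubic} shows that it would have to exceed $\sqrt n/56$.
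\item What is the largest Choi rank of a more capable channel when $d>n$? The bound of Theorem~\ref{thm:capacity} holds there, but we do not claim that it is attained.
\end{itemize}

\appendix

\section{The Kraus space at an input of maximal rank}\label{app:kraus}

Let $\Phi\in\Omega_{d,n}$ have Kraus space $\K$ of dimension $m$. Fix a unit vector $\psi$ for which $r:=\dim\K\psi$ is maximal, and put
\[
Y:=\K\psi,\qquad \kappa:=n-r,\qquad \K_0:=\{F\in\K:F\psi=0\}.
\]
After a unitary change of basis in the environment, $F_1\psi,\ldots,F_r\psi$ form a basis of $Y$ and $F_{r+1},\ldots,F_m$ form a basis of $\K_0$. For $v\in Y$, let $\Gamma(v)$ be the unique element of $\spn\{F_1,\ldots,F_r\}$ with $\Gamma(v)\psi=v$. We define the bilinear map
\[
\beta:Y\times\C{d}\to\C{n}/Y,\qquad\beta(v,x):=\Gamma(v)x+Y .
\]
The first lemma is a form of the Flanders--Atkinson identities for matrix spaces of bounded rank \cite{Flanders,Atkinson}.

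\begin{lemma}\label{lem:FA}
For all $F\in\K_0$ and $x\in\C{d}$, we have $Fx\in Y$ and $\beta(Fx,x)=0$. Consequently, $\K x\subseteq Y$ if and only if $\beta(\cdot,x)=0$.
\end{lemma}

\begin{proof}
For small $t$, the vectors $F_b(\psi+tx)$ with $b\leq r$ are independent. By the maximality of $r$, they span $\K(\psi+tx)$. Hence
\[
tFx=F(\psi+tx)=\Gamma(v(t))(\psi+tx)
\]
for a unique $v(t)\in Y$, which is analytic in $t$ and vanishes at $t=0$. Write $v(t)=tv_1+t^2v_2+\cdots$. The terms of order $t$ give $Fx=v_1\in Y$. The terms of order $t^2$ give $\Gamma(v_1)x=-v_2\in Y$. The last claim follows from $\K=\Gamma(Y)\oplus\K_0$.
\end{proof}

The second lemma counts the conditions imposed by $\beta(Fx,x)=0$. We will apply it to the $\kappa$ scalar components of $\beta$, regarded as linear maps $x\mapsto\theta_i(x)\in Y^*$.

\begin{lemma}\label{lem:count}
Let $X$ be a vector space of dimension $g$, let $\theta_1,\ldots,\theta_\kappa:X\to Y^*$ be linear, and put $Z:=\sum_i\theta_i(X)$. For every integer $0\leq j\leq\dim Z$, the linear maps $F:X\to Y$ with $\theta_i(x)(Fx)=0$ for all $i$ and $x$ form a space of dimension at most
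\[
gr-gj+\binom j2 .
\]
\end{lemma}

\begin{proof}
This space is the annihilator of $R:=\spn\{x\otimes\theta_i(x):x\in X,\ i\leq\kappa\}\subseteq X\otimes Z$. It is therefore enough to show that $\dim R\geq gj-\binom j2$. Replacing $Z$ by a quotient cannot increase $\dim R$, so we may assume that $\dim Z=j$.

Put $Z_i:=\theta_1(X)+\cdots+\theta_i(X)$ and $j_i:=\dim Z_i/Z_{i-1}$. Write $X=X'\oplus X''$, where $X'$ is the kernel of $\theta_i$ modulo $Z_{i-1}$, and identify $X''$ with $Z_i/Z_{i-1}$ through $\theta_i$. Modulo $X\otimes Z_{i-1}$, the tensors $x\otimes\theta_i(x)$ span $(X'\otimes X'')\oplus\Sym^2X''$, which has dimension $gj_i-\binom{j_i}2$. The tensors with smaller index lie in $X\otimes Z_{i-1}$. Thus
\[
\dim R\geq\sum_i\Big[gj_i-\binom{j_i}2\Big]\geq gj-\binom j2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:capacity} and~\ref{thm:upper}}\label{app:upper}

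We keep the notation of Appendix~\ref{app:kraus}. In the next lemma, the additional channel uses act much like an amplitude damping channel. Such a channel is used as a partner in the nonadditivity argument of \cite{Siddhu}, and inputs with few excitations on many uses of a qubit channel are studied in \cite{Gaussianland}.

\begin{lemma}\label{lem:many}
Suppose that $m>r$ and $\Q_c(\Phi)=0$. If a subspace $W\subseteq\C{d}$ satisfies $\K W=\K\C{d}$, then no nonzero element of $\K$ vanishes on $W$.
\end{lemma}

\begin{proof}
Suppose that $F_*=(\iden\otimes\bra\xi)V$ vanishes on $W$ for some unit vector $\xi$. Choose a unit vector $x$ with $F_*x\neq0$. Since $m>r$, there are $F\in\K_0$ and $y\in\C{d}$ such that $e:=Fy$ is a unit vector. By Lemma~\ref{lem:FA}, $e\in Y=\range\Phi(\hat\psi)$, so that $p:=\bra e\Phi(\hat\psi)\ket e>0$.

Let $w_1,\ldots,w_q$ be a basis of $W$. We use $k=1+qN$ copies of $\Phi$, and label the last $qN$ of them by pairs $(i,t)$ with $i\leq q$ and $t\leq N$. Let $\psi_{i,t}$ be the vector $\psi^{\otimes qN}$ with the factor $(i,t)$ replaced by $y$, and define
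\[
\Theta:=\sum_{i=1}^q\sum_{t=1}^Nw_i\otimes\psi_{i,t},\qquad\sigma:=\hat x\otimes\hat\psi^{\otimes qN}.
\]
Apply $F$ to the factor $(i,t)$ of $\Theta$, and arbitrary elements of $\K$ to all other factors. As $F\psi=0$, only the term $(i,t)$ survives. Hence $\Theta\neq0$, and $\K^{\otimes k}\Theta$ contains the space obtained from $\K w_i\otimes Y^{\otimes qN}$ by replacing the factor $(i,t)$ with $\mathbb Ce$. Put
\[
T:=\sum_{t=1}^NY^{\otimes(t-1)}\otimes\mathbb Ce\otimes Y^{\otimes(N-t)}=Y^{\otimes N}\ominus(Y\ominus\mathbb Ce)^{\otimes N}.
\]
Summing over $t$ shows that $\K^{\otimes k}\Theta\supseteq\K w_i\otimes T^{\otimes q}$. Summing over $i$ then gives $\K^{\otimes k}\Theta\supseteq\K\C{d}\otimes T^{\otimes q}$. The state $\Phi(\hat\psi)^{\otimes N}$ has weight $1-(1-p)^N$ on $T$. After normalizing $\Theta$, we therefore have
\[
\Tr\big(K_\Theta\Phi^{\otimes k}(\sigma)\big)\leq q(1-p)^N .
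\]
On the other hand, $(F_*\otimes\iden)\Theta=0$ implies $K^c_\Theta\geq\hat\xi\otimes\iden$, so that
\[
\Tr\big(K^c_\Theta\Phi_c^{\otimes k}(\sigma)\big)\geq\|F_*x\|^2>0
\]
for every $N$. For large $N$, Theorem~\ref{thm:criterion} gives $\Q^{(1)}(\Phi_c^{\otimes k})>0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
It suffices to show that $m\leq t(n-t)+1$ for some integer $1\leq t\leq d$. If $m=r$, this holds with $t=1$. Assume that $m>r$, and choose $x_1,\ldots,x_g$ successively so that
\[
Y\subsetneq Y+\K x_1\subsetneq\cdots\subsetneq Y+\K x_1+\cdots+\K x_g=\K\C{d}.
\]
Then $r+g\leq n$. The vectors $\psi,x_1,\ldots,x_g$ are independent, so $t:=g+1\leq d$.

Let $X:=\spn\{x_1,\ldots,x_g\}$. By Lemma~\ref{lem:many} with $W=\mathbb C\psi+X$, restriction to $X$ is injective on $\K_0$. In particular, $g\geq1$. By Lemma~\ref{lem:FA}, the restrictions map $X$ into $Y$ and satisfy $\beta(Fx,x)=0$, and moreover $\beta(\cdot,x_1)\neq0$. Lemma~\ref{lem:count} with $j=1$ now gives
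\[
m=r+\dim\K_0\leq r+gr-g=t(r-1)+1\leq t(n-t)+1 .
\]

Equality is attained by a multi-level amplitude damping channel. Its degradability is a case of \cite[Theorem II.2]{MAD}, and we include the short verification. Let $\Pi$ project onto the first $s$ basis vectors of $\C{n}$. For $i\leq s<j\leq n$, take the Kraus operators
\[
F_0=\tfrac1{\sqrt2}\Pi+(\iden-\Pi),\qquad F_{ij}=\frac{\ket j\bra i}{\sqrt{2(n-s)}} .
\]
The environment has the basis $\ket0,\ket{ij}$. The complementary channel has Kraus operators $L_i=\ket0\bra i/\sqrt2$ and $L_j=\ket0\bra j+\sum_i\ket{ij}\bra i/\sqrt{2(n-s)}$. The operators
\[
D_j=\ket0\bra j+\frac1{\sqrt{n-s}}\sum_{i\leq s}\ket{ij}\bra i\qquad(s<j\leq n)
\]
define a channel $\mathcal D$. They satisfy $D_jF_0=L_j$ and $D_{j'}F_{ij}=\delta_{jj'}L_i/\sqrt{n-s}$, so $\mathcal D\circ\Phi=\Phi_c$. For $d\leq n$, restrict the input to the first $d$ basis vectors. The channel stays degradable, and its $s(n-s)+1$ Kraus operators stay independent because $d\geq s$.
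\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal N:=\{x:\beta(\cdot,x)=0\}$, which contains $\psi$. Put $X:=\C{d}/\mathcal N$, $g:=\dim X$ and $t:=g+1\leq d$. By Lemma~\ref{lem:FA} and Corollary~\ref{cor:single}, the space $\K_0$ is contained in
\begin{equation}\label{eq:L}
\mathcal L:=\{F:\C{d}\to Y\text{ linear}\ :\ F\mathcal N=0\text{ and }\beta(Fx,x)=0\text{ for all }x\}.
\end{equation}
We claim that
\begin{equation}\label{eq:phi}
m\leq r+\dim\mathcal L\leq\varphi(t),\qquad\text{where }\varphi(t):=(n+3)t-2t^{3/2}.
\end{equation}
If $g=0$, this reads $r\leq n+1$. Otherwise $\kappa\geq1$. The map $x\mapsto(\theta_1(x),\ldots,\theta_\kappa(x))\in Z^\kappa$ is injective on $X$, so Lemma~\ref{lem:count} applies with $j=\lceil g/\kappa\rceil$. It gives
\[
r+\dim\mathcal L\leq tr-gj+\binom j2=tn-t(\kappa+j)+\frac{j(j+1)}2 .
\]
We have $1\leq j\leq t$ and $(\kappa+1)j\geq t$. Therefore
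\[
t(\kappa+j)\geq t\Big(\frac tj+j-1\Big)=2t^{3/2}-t+\frac tj\big(j-\sqrt t\big)^2\geq2t^{3/2}-2t+\frac{j^2}2,
\]
where the last step uses $t/j\geq1$ and $(j-\sqrt t)^2\geq j^2/2-t$. Since $j/2\leq t$, Eq.~\eqref{eq:phi} follows.

The function $\varphi$ increases as long as $3\sqrt t\leq n+3$, and its maximum is $(n+3)^3/27$. This proves both bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

Let $\B$ and $\F$ be finite-dimensional Hilbert spaces, and let $\A$ be a subspace of $\Sym^2\B\otimes\F\subseteq\B\otimes\B\otimes\F$ with $\dim\A\geq2$. Tracing out the first factor defines a channel $\Psi$ from $\A$ to $\B\otimes\F$. Its complement keeps only the first factor, so symmetry gives
\begin{equation}\label{eq:deg}
\Psi_c=\Tr_\F\circ\,\Psi .
\end{equation}
After reordering the factors, $\A^{\otimes k}$ is a subspace of $\Sym^2(\B^{\otimes k})\otimes\F^{\otimes k}$, and its channel is $\Psi^{\otimes k}$.

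\begin{definition}
A pair $(\psi,x)$ of vectors in $\Sym^2\B\otimes\F$ is \emph{degenerate} if there are subspaces $U\subseteq\B$ and $G\subseteq U\otimes\F$ with $\dim G=\dim U\geq1$ such that
\[
\psi\in U\otimes G\quad\text{and}\quad x\perp\B\otimes H,\qquad\text{where }H:=(U\otimes\F)\ominus G .
\]
The subspace $\A$ is \emph{rigid} if it contains no linearly independent degenerate pair.
\end{definition}

We first show that rigidity implies the entropy inequality that we need. We then construct rigid subspaces.

\subsection{From rigidity to an entropy inequality}

We need a version of the expansion behind Theorem~\ref{thm:criterion} that is uniform in the unperturbed state. Logarithms are natural in this subsection; the choice of base does not affect Lemma~\ref{lem:rigid}.

\begin{lemma}\label{lem:entropy}
Let $\sigma,\tau$ be states on $\C{D}$, and let $P_\lambda$ be the spectral projection of $\sigma$ for the eigenvalues larger than $\lambda$. For $0<\epsilon<1$,
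\[
\Big|S\big((1-\epsilon)\sigma+\epsilon\tau\big)-(1-\epsilon)S(\sigma)-\epsilon\int_\epsilon^1\Tr[(\iden-P_\lambda)\tau]\,\frac{d\lambda}\lambda\Big|\leq(D+1)\epsilon .
\]
\end{lemma}

\begin{proof}
Put $\omega:=(1-\epsilon)\sigma+\epsilon\tau$ and $\sigma':=\sigma+\epsilon\iden$. Then
\[
0\leq S(\omega)+\Tr(\omega\log\sigma')\leq D\epsilon .
\]
The left inequality follows from $\omega\leq\sigma'$ and operator monotonicity of the logarithm. The right one follows from nonnegativity of the relative entropy of $\omega$ with respect to $\sigma'/(1+D\epsilon)$.

Since $p\log(1+\epsilon/p)\leq\epsilon$, we also have $S(\sigma)-D\epsilon\leq-\Tr(\sigma\log\sigma')\leq S(\sigma)$. Finally, for $p\in[0,1]$, the number $-\log(p+\epsilon)$ is within $\log2$ of $-\log\max\{p,\epsilon\}$. Hence $-\Tr(\tau\log\sigma')$ is within $\log 2$ of the integral in the statement. Combining the three estimates proves the lemma.
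\end{proof}

\begin{lemma}\label{lem:rigid}
If $\A$ is rigid, there is $c>0$ such that $I_c(\rho;\Psi)\geq c\,S(\rho)$ for all states $\rho$ on $\A$.
\end{lemma}

\begin{proof}
Let $L:=\dim\B$. For orthonormal $\psi,x\in\A$, let $P_\lambda$ and $P^c_\lambda$ be the spectral projections of $\Psi(\hat\psi)$ and $\Psi_c(\hat\psi)$ for the eigenvalues larger than $\lambda$. These two states have the same nonzero spectrum. Lemma~\ref{lem:entropy} therefore gives, uniformly in $\psi$ and $x$,
\begin{equation}\label{eq:integral}
I(\epsilon):=I_c\big((1-\epsilon)\hat\psi+\epsilon\hat x;\Psi\big)=\epsilon\int_\epsilon^1\Delta_\lambda\frac{d\lambda}\lambda+O(\epsilon).
\end{equation}
Here, by Eq.~\eqref{eq:deg},
\[
\Delta_\lambda=\Tr\big[(P^c_\lambda\otimes\iden_\F-P_\lambda)\Psi(\hat x)\big]\in[-1,1].
\]

\emph{Step 1.} We claim that there is $\eta\in(0,1)$, independent of $\psi$, $x$ and $\lambda\in(0,1]$, such that $\Delta_\lambda\geq\eta$ whenever $\Psi_c(\hat\psi)$ has no eigenvalue in $(\eta\lambda,\lambda]$.

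Otherwise, take a sequence of counterexamples with $\eta\to0$. Along it,
\[
\Tr[(\iden-P_\lambda)\Psi(\hat\psi)]=\Tr[(\iden-P^c_\lambda)\Psi_c(\hat\psi)]\leq L\eta\lambda .
\]
Using $\lambda P_\lambda\leq\Psi(\hat\psi)$ and Eq.~\eqref{eq:deg}, we deduce that
\[
\Tr\big[((\iden-P^c_\lambda)\otimes\iden_\F)P_\lambda\big]\leq L\eta .
\]
Pass to a subsequence on which $\psi$, $x$, $P^c_\lambda$ and $P_\lambda$ converge. Let $U$ and $G$ be the ranges of the limits of $P^c_\lambda$ and $P_\lambda$. They have equal dimensions, and the two displays show that $\psi\in U\otimes G$ and $G\subseteq U\otimes\F$. The limit of $\Delta_\lambda$ is then the squared norm of the projection of $x$ onto $\B\otimes H$. This limit is at most zero. So the limiting orthonormal pair is degenerate, contrary to rigidity.

\emph{Step 2.} The values of $\lambda$ not covered by Step 1 lie in the intervals $[p,p/\eta)$, where $p$ runs over the nonzero eigenvalues of $\Psi_c(\hat\psi)$. These intervals have total measure at most $L\log(1/\eta)$ with respect to $d\lambda/\lambda$. By Eq.~\eqref{eq:integral},
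\[
I(\epsilon)\geq\eta\,\epsilon\log(1/\epsilon)-O(\epsilon).
\]
Hence there is $\epsilon_0>0$, independent of $\psi$ and $x$, such that $I(\epsilon)\geq\frac\eta2\,\epsilon\log(\mathrm e/\epsilon)$ for $\epsilon\leq\epsilon_0$.

By Eq.~\eqref{eq:deg}, $I_c(\rho;\Psi)$ is a conditional entropy of $\Psi(\rho)$, so it is concave in $\rho$. As $I(1)=0$, we get $I(\epsilon)\geq(1-\epsilon)I(\epsilon_0)$ for $\epsilon\geq\epsilon_0$. Thus, for some $c'>0$ independent of $\psi$ and $x$,
\[
I(\epsilon)\geq c'\epsilon\log(\mathrm e/\epsilon)\qquad\text{for all }0<\epsilon\leq1-1/\dim\A .
\]

\emph{Step 3.} Pure states satisfy the lemma trivially. Write a mixed state in its eigenbasis as $\rho=(1-\epsilon)\hat\psi+\epsilon\sum_iq_i\hat x_i$, where $1-\epsilon$ is the largest eigenvalue. Concavity and Step 2 give $I_c(\rho;\Psi)\geq c'\epsilon\log(\mathrm e/\epsilon)$. Since $S(\rho)\leq\epsilon\log(\mathrm e/\epsilon)+\epsilon\log\dim\A$, we can take $c=c'/(1+\log\dim\A)$.
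\end{proof}

\subsection{A rigid subspace for one copy}

Here and in Appendix~\ref{app:dimension}, we use the standard rules for the dimension of fibres and images of semialgebraic sets \cite{BCR}.

\begin{lemma}\label{lem:generic}
If $\ell(\ell+1)>4d$, then $\Sym^2\C{\ell}\otimes\C{2}$ contains a rigid subspace of dimension $d$.
\end{lemma}

\begin{proof}
The ambient space has complex dimension $D:=\ell(\ell+1)$. We will show that the degenerate pairs form a semialgebraic set of real dimension at most $3D$, and so of real codimension at least $D$.

This implies the lemma. Consider linear maps $\iota$ from $\C{d}$ to the ambient space. For fixed independent $u,u'\in\C{d}$, the evaluation $\iota\mapsto(\iota u,\iota u')$ is a linear surjection. So the maps for which this pair is degenerate have real codimension at least $D$. The pairs $(u,u')$ depend on $4d<D$ real parameters. Hence almost every $\iota$ is injective and has a rigid image.

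To count the degenerate pairs, fix $U$ of dimension $r$. Then $H\subseteq U\otimes\C{2}$ also has dimension $r$. Choose a basis $u_1,\ldots,u_\ell$ of $\C{\ell}$ whose first $r$ vectors span $U$. For $\alpha\in\{0,1\}$, give $u_i\otimes\ket\alpha$ the position $2i-1+\alpha$.

The largest positions occurring in the nonzero vectors of $H$ form an $r$-element set $I\subseteq\{1,\ldots,2r\}$. Let $h_0$ and $h_1$ be the numbers of its odd and even elements, and put $b:=\binom{h_0}2+\binom{h_1}2$. By the echelon form, the subspaces $H$ with a given $I$ form a cell of complex dimension
\begin{equation}\label{eq:cell}
\sum_{t\in I}t-\frac{r(r+1)}2\leq h_0(2r-h_0)+h_1(2r-h_1+1)-\frac{r(r+1)}2\leq\frac{3r^2-r}2-2b .
\end{equation}

Regard symmetric tensors as quadratic polynomials in the $u_i$. Order the monomials $u_lu_i\otimes\ket\alpha$ first by a monomial order with $u_1<\cdots<u_\ell$, and then by $\alpha$. If $h\in H$ has leading term $u_i\otimes\ket\alpha$, the symmetrization of $u_l\otimes h$ has leading term $u_lu_i\otimes\ket\alpha$. Counting distinct leading terms shows that the symmetrizations of $\C{\ell}\otimes H$ and $U\otimes H$ have dimensions at least $\ell r-b$ and $r^2-b$, respectively.

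For fixed $U$ and $H$, the vector $x$ therefore lies in a space of dimension at most $D-\ell r+b$. The vector $\psi$ lies in $\Sym^2U\otimes\C{2}$ and is orthogonal to $U\otimes H$, so it lies in a space of dimension at most $r+b$. Add Eq.~\eqref{eq:cell} for the choice of $H$, and $r(\ell-r)$ for the choice of $U$. The total is at most
\[
D+\frac{r(r+1)}2\leq\frac{3D}2
\]
complex dimensions, that is, $3D$ real dimensions.
\end{proof}

\subsection{An explicit subspace for $k$ copies}

The next construction places polynomial values on the anti-diagonals of a matrix, as in the subspaces of large Schmidt rank of Cubitt, Montanaro and Winter \cite{CMW}. To control pairs of vectors, we also record derivatives and use a Wronskian, as in the subspace designs of Guruswami and Kopparty \cite{GK}.

Let $a\geq2$, $\ell=13k(a-1)+1$ and $\mathcal W:=\{\ell+1,\ldots,\ell+a\}$. For a family $p=(p_w)_{w\in\mathcal W}$ of polynomials of degree less than $a$, define
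\[
v(p):=\sum_{\substack{1\leq i,j\leq\ell\\ i+j\in\mathcal W}}\ket i\otimes\ket j\otimes\Big(p_{i+j}(ij)\ket0+\big[p'_{i+j}(ij)+(i+j)p_{i+j}(ij)\big]\ket1\Big).
\]
These vectors form a subspace $\A_0\subseteq\Sym^2\C{\ell}\otimes\C{2}$.

\begin{lemma}\label{lem:explicit}
The subspace $\A_0$ has dimension $a^2$, and $\A_0^{\otimes k}$ is rigid.
\end{lemma}

\begin{proof}
A vector in $\A_0^{\otimes k}$ is described by a family $p=(p_w)_{w\in\mathcal W^k}$ of polynomials in $k$ variables, of degree less than $a$ in each. Its component with label $\alpha\in\{0,1\}^k$ is the $\ell^k\times\ell^k$ matrix
\[
M_\alpha(p)_{ij}=\Big(\prod_{t=1}^k(\partial_t+w_t)^{\alpha_t}p_w\Big)(i_1j_1,\ldots,i_kj_k),\qquad w=i+j,
\]
where the entry is zero if $w\notin\mathcal W^k$.

Order $\mathbb Z^k$ lexicographically. For $p\neq0$, call the largest $w$ with $p_w\neq0$ its \emph{leading weight}. Let $E:=\{a,\ldots,\ell\}^k$. If $w$ is the leading weight and $j\in E$, then $w-j$ is a valid row index, and that row of $M_\alpha(p)$ vanishes in all columns $j'>j$. We write
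\[
z_w(j):=\big(j_t(w_t-j_t)\big)_{t\leq k},\qquad u:=\frac{a-1}\ell<\frac1{13k}.
\]
We will use the following fact, which follows by induction on $k$. A nonzero polynomial of degree at most $b\leq4(a-1)$ in each variable is nonzero on at least $(\ell-a+1-b)^k$ points of $E$.

\emph{One vector.} Let $p\neq0$ have leading weight $w$. The polynomial $f:=p_w\circ z_w$ is nonzero and has degree at most $2(a-1)$ in each variable. The rows $w-j$ of $M_0(p)$ with $j\in E$ and $f(j)\neq0$ end in distinct columns. Hence
\begin{equation}\label{eq:one}
\rank M_0(p)\geq\ell^k(1-3u)^k .
\end{equation}
In particular, $v^{\otimes k}$ is injective, and so $\dim\A_0=a^2$.

\emph{Two vectors.} A two-dimensional space of families has a basis $p,q$, with leading weights $w,w'$, such that either $w\neq w'$, or $w=w'$ and $p_w,q_w$ are independent. Put $f:=p_w\circ z_w$ and $g:=q_{w'}\circ z_{w'}$, and consider
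\[
R_t:=(w'_t-w_t)fg+f\cdot\big((\partial_tq_{w'})\circ z_{w'}\big)-g\cdot\big((\partial_tp_w)\circ z_w\big).
\]
This polynomial is nonzero for some $t$. Indeed, if $w_t\neq w'_t$, the first term has larger degree in $j_t$ than the other two. If $w=w'$, then $R_t=(p_w\partial_tq_w-q_w\partial_tp_w)\circ z_w$, and these cannot all vanish because $q_w/p_w$ is not constant.

Fix such a $t$, let $e_t\in\{0,1\}^k$ be the corresponding unit vector, and form the block matrix
\[
M:=\begin{pmatrix}M_0(p)&M_{e_t}(p)\\ M_0(q)&M_{e_t}(q)\end{pmatrix}.
\]
For $j\in E$, take row $w-j$ of the upper half and row $w'-j$ of the lower half. Both vanish in all columns with label $j'>j$. In the two columns with label $j$, they form a $2\times2$ block of determinant $R_t(j)$. Since $R_t$ has degree at most $4(a-1)$ in each variable,
\begin{equation}\label{eq:two}
\rank M\geq2\ell^k(1-5u)^k .
\end{equation}

\emph{Rigidity.} Suppose that $(\psi,x)$ is an independent degenerate pair in $\A_0^{\otimes k}$, with $\dim U=\dim G=r$ and $\F=(\C{2})^{\otimes k}$. The columns of the component $M_0$ of $\psi$ lie in $U$, so Eq.~\eqref{eq:one} gives $r\geq\ell^k(1-3u)^k$.

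Form $M$ for the span of $\psi$ and $x$. Every vector in this span has all its rows in $H^\perp=G\oplus(U^\perp\otimes\F)$. Keeping only the two coordinates $0$ and $e_t$ of $\F$, we obtain
\[
\rank M\leq r+2(\ell^k-r)=2\ell^k-r .
\]
Together with Eq.~\eqref{eq:two} and Bernoulli's inequality, this yields
\[
2\geq2(1-5u)^k+(1-3u)^k\geq3-13ku>2,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
In the first case, take $\A$ from Lemma~\ref{lem:generic}. In the second, apply Lemma~\ref{lem:explicit} with $a=\lceil\sqrt d\,\rceil$, and let $\A$ be any $d$-dimensional subspace of $\A_0$. Subspaces of rigid subspaces are rigid, so $\A^{\otimes k}$ is rigid in both cases. By Lemma~\ref{lem:rigid}, the channel $\Psi\in\Omega_{d,2\ell}$ of $\A$ satisfies $I_c(\rho;\Psi^{\otimes k})\geq c\,S(\rho)$ for some $c>0$ and all $\rho$.

The channel in Eq.~\eqref{eq:sum} has the complement $(1-\delta)\Psi_c\oplus\delta\Lambda_c$. Therefore $I_c(\rho;\Phi^{\otimes k})$ is the weighted average of the coherent informations of the $2^k$ tensor products of $\Psi$ and $\Lambda$. Each of these is at least $-S(\rho)$ by the Araki--Lieb inequality. Hence
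\[
I_c(\rho;\Phi^{\otimes k})\geq\big[(1-\delta)^k(1+c)-1\big]S(\rho).
\]
Choose $\delta>0$ with $(1-\delta)^k(1+c)\geq1$. Then $I_c(\rho;\Phi_c^{\otimes k})=-I_c(\rho;\Phi^{\otimes k})\leq0$ for all $\rho$, with equality for pure states. Finally, $\rank J(\Phi)=\rank J(\Psi)+\rank J(\Lambda)$, which exceeds $d(n-2\ell)$ when $J(\Lambda)$ has full rank.
\end{proof}

\section{Proof of Theorem~\ref{thm:dimension}}\label{app:dimension}

For the lower bound, apply the first case of Theorem~\ref{thm:examples} with $n=d$ large. The map $\Lambda\mapsto\Phi$ is affine and injective, and its image lies in $\mathcal Z_d$. The channels $\Lambda$ form a convex set of dimension
\[
d^2\big[(d-2\ell)^2-1\big]=d^4-8d^{7/2}+O(d^3).
\]

For the upper bound, let $\Phi\in\mathcal Z_d$, and choose $\psi$ and the Kraus operators as in Appendix~\ref{app:kraus}. Identifying matrices with vectors in $\C{d}\otimes\C{d}$, we have
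\[
J(\Phi)=\sum_{b\leq r}\ket{F_b}\bra{F_b}+J_0,
\]
where $J_0$ is Hermitian and has range in the space $\mathcal L$ of Eq.~\eqref{eq:L}. This space depends only on $(\psi,F_1,\ldots,F_r)$. By Eq.~\eqref{eq:phi}, its dimension is at most $\varphi(d)=d^2-2d^{3/2}+3d$.

For each $r\leq d$, consider all tuples $(\psi,F_1,\ldots,F_r,J_0)$ such that the vectors $F_b\psi$ are independent, the associated space $\mathcal L$ has dimension at most $\varphi(d)$, and $J_0$ is Hermitian with range in $\mathcal L$. These tuples form a semialgebraic set of real dimension at most
\[
2d+2d^3+\varphi(d)^2=d^4-4d^{7/2}+O(d^3).
\]
The set $J(\mathcal Z_d)$ is covered by polynomial images of these finitely many sets, so its Hausdorff dimension obeys the same bound. \qed

\end{document}
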